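\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathbf{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\Av}{Av}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\title{Quantile estimates for singular values\\ of randomly weighted matrix sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Litvak and Tikhomirov proved that, under a doubling condition on the odds, the median of the
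$k$-th order statistic of $n$ independent non-negative variables is comparable to the
$(k-1/2)/n$ quantile of their averaged distribution. We establish this rule for the $k$-th
smallest singular value of $\sum_i X_iv_iv_i^*$, where the $v_i$ are arbitrary fixed vectors
spanning $\C^n$ and the weights $X_i$ are independent, in two situations. For non-negative
weights obeying the doubling condition we find the optimal constant, also for positive
semidefinite summands of higher rank. For standard Cauchy weights the rule holds with constant
$3$, any Hermitian matrix may be added, and the quantile is explicit. The latter result rests on
a comparison theorem: with Cauchy weights, the number of eigenvalues in any bounded interval is
dominated in convex order by a sum of $n$ independent Bernoulli variables.
\end{abstract}

\section{Introduction}

This note asks whether the quantile estimate for order statistics from \cite{LT} depends on
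commutativity. The order statistics of non-negative variables $X_1,\dots,X_n$ are the singular
values of $\sum_i X_ie_ie_i^*$, where $(e_i)$ is an orthonormal basis. Replacing the basis by an
arbitrary system of vectors leads to randomly weighted frame operators and to Laplacians of
graphs with random conductances. Adding a fixed matrix leads to the Anderson model. We want to
know whether one averaged distribution still determines each individual singular value, up to a
factor which depends neither on the dimension nor on the vectors.

For a random Hermitian $n\times n$ matrix $A$ we write $s_1(A)\le\dots\le s_n(A)$ for its
singular values in \emph{increasing} order, and we put
\begin{equation}\label{defF}
 F(t)=\frac1n\,\E\,\big|\{j\le n:\ s_j(A)\le t\}\big|,
 \qquad q_k=q_F\Big(\frac{k-1/2}{n}\Big),
\end{equation}
where $q_F(u)$ is a quantile of order $u$ of $F$. The condition introduced in \cite{LT} for the
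cumulative distribution function (cdf) $G$ of a non-negative variable is that, for some $K>1$,
\begin{equation}\label{cond}
 \frac{G(Kt)}{1-G(Kt)}\ \ge\ \frac{2\,G(t)}{1-G(t)}\qquad\mbox{for all } t>0 .
\end{equation}
It holds with $K=3$ for the modulus of any log-concave variable \cite[Lemma~2.1]{LT}. In our
notation, the theorem of Litvak and Tikhomirov says that
$K^{-10}q_k\le\Med s_k(A)\le K^{13}q_k$ if $A$ is diagonal with independent entries satisfying
\eqref{cond}.

\medskip

Our first result, Theorem~\ref{positive}, keeps this hypothesis on the weights. Let
$A=B_0+\sum_{i=1}^mX_iB_i$, where the $X_i\geq 0$ are independent and satisfy \eqref{cond}, the
$B_i$ are fixed positive semidefinite matrices, and $\rank B_i\le r$ for $i\ge1$. Then for every
$k\le n$
$$
 K^{-L}q_k\le \Med s_k(A)\le K^{L}q_k,\qquad L=\lceil\log_2(2r)\rceil ,
$$
and the exponent $L$ is optimal for all $r$ and $K$. In rank one the factor is $K$.

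In this generality $F$ has no closed form. Our second result, Theorem~\ref{cauchy}, is as
explicit as the scalar theorem, although its weights take both signs and the summands can
cancel. Let
\begin{equation}\label{model}
 A=H+\sum_{i=1}^m\xi_i\,v_iv_i^*,\qquad \Gamma=\sum_{i=1}^m v_iv_i^* ,
\end{equation}
where $H$ is a fixed Hermitian matrix, $v_1,\dots,v_m$ are fixed vectors spanning $\C^n$, and the
$\xi_i$ are independent standard Cauchy variables. Then for every $k\le n$
$$
 q_k/3\le\Med s_k(A)\le 3q_k ,
$$
and $F$ is expressed through the eigenvalues of $H+\ii\Gamma$. For instance, if $H=0$ and
$\gamma_1,\dots,\gamma_n$ are the eigenvalues of $\Gamma$, then $q_k$ solves
\begin{equation}\label{arctan}
 \frac2\pi\sum_{j=1}^n\arctan\frac{q_k}{\gamma_j}=k-\frac12 .
\end{equation}
This is exactly the quantile which \cite{LT} assigns to $n$ independent variables
$\gamma_j|\xi_j|$. In particular, for $H=0$ the median of the smallest singular value is within
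a factor $4$ of $1/\tr\Gamma^{-1}$.

The main step is Theorem~\ref{convex}. For the model \eqref{model}, it shows that the number
$N_I$ of eigenvalues in a bounded interval $I$ is dominated in convex order by an explicit sum of
$n$ independent Bernoulli variables. When $H$ and $\Gamma$ commute, this sum is the eigenvalue
count of a diagonal model with the same $H$ and $\Gamma$, so the commuting model fluctuates the
most. The statement may be viewed as a matrix relative of Hoeffding's comparison theorem for
independent trials \cite{H}.

\medskip

Let us describe the related literature. Estimates for order statistics of non-identically
distributed variables which precede \cite{LT} can be found in \cite{GLSW}. Lata\l a and Strzelecka
\cite{LS} obtained two-sided quantile estimates for the coordinates of unconditional log-concave
vectors. These works concern the diagonal case. Matrix concentration inequalities, such as those
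of Gittens and Tropp for interior eigenvalues \cite{GT} and the sharp inequalities of
\cite{BBH,BH}, apply to more general sums. Their error terms, however, involve the dimension and
the size of the summands, so they do not give a constant factor for each singular value of an
arbitrarily ill-conditioned sum. Bobkov and Houdr\'e \cite{BoH} characterized dimension-free
concentration of product measures in the supremum distance, and on the logarithmic scale
\eqref{cond} is a condition of their type. Such concentration controls the distance from $s_k$ to
its median, but it does not locate the median. Indeed, it is insensitive to the rank $r$, while
the optimal exponent $L$ is not.

If $(v_i)$ is an orthonormal basis, then \eqref{model} is the Lloyd model. The exact computation
of its mean spectral distribution is due to Lloyd \cite{L} (see also \cite{KK}), and our formula
for $F$ is a version of that computation. As for fluctuations, Minami's estimate \cite{M}, in the
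form proved by Combes, Germinet and Klein \cite[Theorem~2.3]{CGK} for general potentials, gives
in this model
$$
 \E\,N_I(N_I-1)\cdots(N_I-d+1)\le (n|I|/\pi)^d ,
$$
where $|I|$ is the length of $I$. Versions involving the integrated density of states were
obtained in the localized regime by Germinet and Klopp \cite{GK}. For Cauchy weights,
Corollary~\ref{minami} replaces the right hand side by the smaller quantity $(\E N_I)^d$. This
holds for every bounded interval and every spanning system $(v_i)$, with no localization
assumption.

\section{Notation and preliminaries}

The imaginary unit is $\ii$, and $\C_+$ is the open upper half-plane. A quantile of order $u$ of
a random variable $Y$, or of its cdf, is any number $q$ with $\PP\{Y<q\}\le u\le\PP\{Y\le q\}$. A
median is a quantile of order $1/2$. Our statements hold for all choices of quantiles and
medians. We write $x_+=\max(x,0)$, and $\arccot$ takes values in $(0,\pi)$.

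For $\theta>0$ let
$$
 \Phi_\theta(u)=\frac{\theta u}{1+(\theta-1)u},\qquad u\in[0,1].
$$
This increasing bijection of $[0,1]$ multiplies the odds $u/(1-u)$ by $\theta$, so
$\Phi_\theta\circ\Phi_{\theta'}=\Phi_{\theta\theta'}$. Condition \eqref{cond} means that
$G(Kt)\ge\Phi_2(G(t))$. By iteration and right continuity it gives
\begin{equation}\label{iter}
 G(K^\ell t)\ge\Phi_{2^\ell}(G(t)),\qquad t\ge0,\quad \ell=1,2,\dots
\end{equation}
We shall also use the following consequence of convexity:
\begin{equation}\label{chord}
 \theta^j\ge1+(\theta-1)j\qquad\mbox{for all }\theta>0\mbox{ and all integers } j .
\end{equation}

A standard Cauchy variable $\xi$ has density $1/(\pi(1+x^2))$. For $z\in\C_+$, the law of
$\Re z+\xi\Im z$ is the harmonic measure of $\C_+$ at $z$. Hence the cdf of $|\Re z+\xi\Im z|$ is
\begin{equation}\label{Gz}
 G_z(t)=\frac1\pi\arg\frac{z-t}{z+t}=\frac1\pi\arccot\frac{|z|^2-t^2}{2t\Im z},\qquad t>0 .
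\end{equation}
These distributions satisfy \eqref{cond} with $K=2$, and a little more is true.

\begin{lem}\label{scalar}
For $z\in\C_+$, $t>0$ and $\theta\ge1$ one has $G_z(\theta t)\ge\Phi_\theta(G_z(t))$.
\end{lem}

\begin{proof}
Let $\alpha(t)=\pi G_z(t)$. By \eqref{Gz},
$\sin\alpha=2t\Im z/|z^2-t^2|\ge 2t\Im z/(|z|^2+t^2)$, and therefore
$$
 t\alpha'(t)=\frac{|z|^2+t^2}{2t\Im z}\,\sin^2\alpha\ \ge\ \sin\alpha\ \ge\
 \frac{\alpha(\pi-\alpha)}{\pi}.
$$
Thus $tG_z'\ge G_z(1-G_z)$. This means that $G_z(t)/\big(t(1-G_z(t))\big)$ is non-decreasing.
\end{proof}

Next we recall the phases of a matrix; see \cite{WCKQ} for their theory and history. Put
$\Re Z=(Z+Z^*)/2$ and $\Im Z=(Z-Z^*)/(2\ii)$. Let $\mathcal D$ be the open set of $n\times n$
matrices $Z$ for which $\Im Z$ is positive definite. Such matrices have all their eigenvalues in
$\C_+$. The \emph{phases} $\varphi_1\le\dots\le\varphi_n$ of $Z\in\mathcal D$ are the numbers in
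$(0,\pi)$ whose cotangents are the eigenvalues of
$$
 S(Z)=(\Im Z)^{-1/2}\,(\Re Z)\,(\Im Z)^{-1/2}.
$$
Equivalently, they are the solutions $\varphi\in(0,\pi)$ of $\det\Im(e^{-\ii\varphi}Z)=0$. They
are invariant under congruences $Z\mapsto TZT^*$ with $T$ invertible. Diagonalizing $S(Z)$ and
rescaling, we see that $Z$ is congruent to $\diag(e^{\ii\varphi_1},\dots,e^{\ii\varphi_n})$. In
particular,
\begin{equation}\label{argdet}
 \arg\det Z=\varphi_1+\dots+\varphi_n \pmod{2\pi}.
\end{equation}

For $W\in\mathcal D$ and $t>0$ let
$$
 Z_t(W)=(W-t)(W+t)^{-1}=\mathrm{Id}-2t(W+t)^{-1}.
$$
The identity
\begin{equation}\label{congr}
 (W+t)^*\,Z_t(W)\,(W+t)=W^*W-t^2+2\ii t\Im W
\end{equation}
shows that $Z_t(W)\in\mathcal D$. We denote the phases of $Z_t(W)$, divided by $\pi$, by
$p_1^W(t)\le\dots\le p_n^W(t)$. They are the matrix analogue of \eqref{Gz}.

\begin{lem}\label{phases}
Let $W\in\mathcal D$ have eigenvalues $z_1,\dots,z_n$, and let $t>0$, $\theta\ge1$. Then
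$$
 p_j^W(\theta t)\ge\Phi_\theta\big(p_j^W(t)\big)\quad\mbox{for all } j\le n,
 \qquad\mbox{and}\qquad \sum_{j=1}^np_j^W(t)=\sum_{j=1}^nG_{z_j}(t).
$$
If $W$ is normal, then the numbers $p_j^W(t)$ are the numbers $G_{z_j}(t)$ up to order.
\end{lem}

\begin{proof}
For a unit vector $x$ we have $|Wx|\ge\langle(\Im W)x,x\rangle>0$. So there is $z(x)\in\C_+$ with
$|z(x)|=|Wx|$ and $\Im z(x)=\langle(\Im W)x,x\rangle$. By \eqref{Gz},
$$
 \frac{\langle(W^*W-t^2)x,x\rangle}{2t\,\langle(\Im W)x,x\rangle}=\cot\big(\pi G_{z(x)}(t)\big).
$$
Hence \eqref{congr} and the Courant--Fischer principle give
$$
 p_j^W(t)=\min_{\dim V=j}\ \max_{x\in V,\,|x|=1}G_{z(x)}(t).
$$
Since $z(x)$ does not depend on $t$ and $\Phi_\theta$ is increasing, the first claim follows from
Lemma~\ref{scalar}.

We have $\det Z_t(W)=\prod_j(z_j-t)/(z_j+t)$. By \eqref{Gz} and \eqref{argdet}, the two sums in
the second claim therefore differ by an even integer. Both are continuous in $t$, and both tend
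to $0$ as $t\to0$ because $W^*W$ is positive definite. Thus they coincide. The last claim follows
by a unitary diagonalization of $W$.
\end{proof}

\section{Main result for non-negative weights}

Here the weights are those of \cite{LT}, and the summands are positive semidefinite matrices of
bounded rank.

\begin{theo}\label{positive}
Let $K>1$, and let $X_1,\dots,X_m$ be independent non-negative random variables whose cdf's
satisfy \eqref{cond} with parameter $K$. Let $r\ge1$ be an integer, and let $B_0,\dots,B_m$ be
fixed positive semidefinite $n\times n$ matrices with $\rank B_i\le r$ for $i\ge1$. Put
$A=B_0+\sum_{i=1}^mX_iB_i$ and define $q_k$ by \eqref{defF}. Then for every $k\le n$ and every
integer $\ell\ge1$,
\begin{equation}\label{twosided}
 \PP\big\{s_k(A)\notin[K^{-\ell}q_k,\,K^\ell q_k]\big\}\le\frac{2r}{2r-1+2^\ell}.
\end{equation}
Moreover, with $L=\lceil\log_2(2r)\rceil$,
\begin{equation}\label{median}
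 K^{-L}q_k\le\Med s_k(A)\le K^Lq_k .
\end{equation}
For all $r$ and $K$, each of the two inequalities in \eqref{median} can be an equality. For
$r=1$ the same is true of \eqref{twosided}.
\end{theo}

The proof uses the following reading of \eqref{cond}: a change of density which is bounded in
each coordinate separately costs only a bounded dilation of all coordinates. The coupling is the
usual coordinate-by-coordinate one, which Marton \cite{Ma} brought into concentration theory.

\begin{lem}\label{coupling}
Let $X=(X_1,\dots,X_m)$ be as in Theorem~\ref{positive}, let $\ell\geq 1$ be an integer, and put
$\theta=2^\ell$. Let $w:[0,\infty)^m\to(0,\infty)$ be a Borel function such that
$w(x)\le\theta w(y)$ whenever $x$ and $y$ differ in one coordinate. Then $X$ can be coupled with
a vector $Y$, whose law has density $w/\E w(X)$ with respect to the law of $X$, so that
$$
 K^{-\ell}X_i\le Y_i\le K^\ell X_i\qquad\mbox{for all } i\le m .
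$$
\end{lem}

\begin{proof}
First let $m=1$, and let $G$ and $\widetilde G$ be the cdf's of $X$ and $Y$. Since
$\sup w\le\theta\inf w$, we have $\Phi_{1/\theta}(G)\le\widetilde G\le\Phi_\theta(G)$. Together
with \eqref{iter} this gives
$$
 \widetilde G(t)\le G(K^\ell t)\quad\mbox{and}\quad G(t)\le\widetilde G(K^\ell t),\qquad t\ge0 .
$$
So the inverse functions $G^{-1}(u)=\min\{t\ge0:G(t)\ge u\}$ and $\widetilde G^{-1}(u)$ are within
a factor $K^\ell$ of each other for every $u\in(0,1)$. It remains to evaluate both at the same
uniform random variable.

For general $m$, the required conditional law of $Y_i$ given $Y_1=y_1,\dots,Y_{i-1}=y_{i-1}$ has,
with respect to the law of $X_i$, a density proportional to
$$
 y\mapsto \E\, w(y_1,\dots,y_{i-1},y,X_{i+1},\dots,X_m).
$$
The supremum of this function is at most $\theta$ times its infimum. We apply the case $m=1$
successively for $i=1,\dots,m$, with independent uniform variables.
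\end{proof}

\begin{proof}[Proof of Theorem~\ref{positive}]
Write $q=q_k$ and $\theta=2^\ell$. For $x\in[0,\infty)^m$ let $T_j(x)$ be the $j$-th smallest
eigenvalue of $B_0+\sum_ix_iB_i$, and put
$$
 N(x)=|\{j:\ T_j(x)\le q\}|,\qquad \bar N(x)=|\{j:\ T_j(x)<q\}| .
$$
The Courant--Fischer principle gives two standard facts.
\begin{itemize}
\item[(a)] If $c\ge1$ and $x_i\le cy_i$ for all $i$, then $T_k(x)\le c\,T_k(y)$.
\item[(b)] Changing one coordinate of $x$ changes $N(x)$ and $\bar N(x)$ by at most $r$.
\end{itemize}
Consider the non-negative integer-valued functions
$$
 J=\Big\lceil\frac{(N-k+1)_+}{r}\Big\rceil,\qquad
 \bar J=\Big\lceil\frac{(k-\bar N)_+}{r}\Big\rceil .
$$
By (b), each of them changes by at most $1$ when one coordinate is changed. Also
$\{J=0\}=\{T_k>q\}$ and $\{\bar J=0\}=\{T_k<q\}$. The definition of $q$ gives
$\E\bar N(X)\le k-1/2\le\E N(X)$, whence
\begin{equation}\label{means}
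 \E J(X)\ge\frac1{2r},\qquad \E\bar J(X)\ge\frac1{2r}.
\end{equation}
Let $p=\PP\{T_k(X)>q\}$ and $\bar p=\PP\{T_k(X)<q\}$. Then $p+\bar p\le1$, and \eqref{means} shows
that $p<1$ and $\bar p<1$.

Apply Lemma~\ref{coupling} with $w=\theta^J$. Using (a) and the fact that $w=1$ on $\{T_k>q\}$,
we obtain
\begin{equation}\label{up}
 \PP\{T_k(X)>K^\ell q\}\le\PP\{T_k(Y)>q\}=\frac{p}{\E\,\theta^{J(X)}} .
\end{equation}
In the same way, the choice $w=\theta^{\bar J}$ gives
\begin{equation}\label{down}
 \PP\{T_k(X)<K^{-\ell}q\}\le\frac{\bar p}{\E\,\theta^{\bar J(X)}} .
\end{equation}
By \eqref{chord} and \eqref{means}, both denominators are at least $1+(\theta-1)/(2r)$. Adding
\eqref{up} and \eqref{down} proves \eqref{twosided}.

Now take $\ell=L$, so that $\theta\ge2r$. Then $\theta^j\ge2rj$ for all integers $j\ge1$, and
therefore
$$
 \E\,\theta^{J(X)}\ge p+2r\,\E J(X)\ge p+1 .
$$
Thus the probability in \eqref{up} is at most $p/(1+p)<1/2$. Likewise the probability in
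\eqref{down} is less than $1/2$. This proves \eqref{median}.

\smallskip

We turn to the equality cases. If $n=m=r=1$ and $A=X_1$ has cdf $t^\beta/(1+t^\beta)$, where
$K^\beta=2$, then $q_1=1$ and \eqref{twosided} is an equality.

For $a>0$ let $\nu_a$ be the law on $\{K^j:j\in\mathbb Z\}$ given by
$\nu_a([0,K^j])=a2^j/(1+a2^j)$. It satisfies \eqref{cond} with equality. If $r\ge2$, take $n=r$,
$k=1$ and $A=X_1\mathrm{Id}$, where $X_1$ has law $\nu_a$ with $a=1/(2r-3/2)$. Since
$a/2<1/(2r-1)<a$, we have $q_1=1$. Since $2^{L-1}\le2r-2$, we have $a2^{L-1}<1<a2^L$, so
$\Med s_1(A)=K^L$.

If $r=1$, take $k=1$ and $A=\diag(X_1,X_2)$, where $X_1,X_2$ are independent with law
$\nu_{2/5}$. Then $q_1=1$, while $\PP\{s_1(A)>1\}=25/49$ and $\PP\{s_1(A)>K\}=25/81$. Hence
$\Med s_1(A)=K$.

In the last two examples the variables $1/X_i$ also satisfy \eqref{cond}. Using them as weights
and taking $k=n$, we get equality on the left of \eqref{median}.
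\end{proof}

\begin{rem}
Only (a) and (b) were used to prove the inequalities. Let $H$ be Hermitian, and let
$V_1,\dots,V_n$ be independent real variables such that each $e^{V_i}$ satisfies \eqref{cond}.
The exponentials of the eigenvalues of $H+\diag(\ln x_i)$ have properties (a) and (b) with $r=1$.
So the median of the $k$-th smallest eigenvalue of $H+\diag(V_i)$ is within $\ln K$ of the
$(k-1/2)/n$ quantile of the mean eigenvalue distribution.
\end{rem}

\section{Main result for Cauchy weights}

For signed weights, singular values no longer have property (a), and we need a different method.
Throughout this section $H$ is a fixed Hermitian $n\times n$ matrix, $v_1,\dots,v_m$ are fixed
vectors spanning $\C^n$, and $\xi_1,\dots,\xi_m$ are independent standard Cauchy variables. The
matrices $A$ and $\Gamma$ are given by \eqref{model}. We put $W=H+\ii\Gamma\in\mathcal D$ and
$p_j=p_j^W$, and we denote the eigenvalues of $W$ by $z_1,\dots,z_n$.

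\begin{theo}\label{cauchy}
For the matrix \eqref{model} with Cauchy weights, the distribution \eqref{defF} is
$F=\frac1n\sum_{j=1}^nG_{z_j}$. For every $k\le n$ and every $\theta\ge1$,
$$
 \PP\{s_k(A)>\theta q_k\}\le\frac2{1+\theta}
 \qquad\mbox{and}\qquad
 \PP\{s_k(A)<q_k/\theta\}\le\frac2{1+\theta}.
$$
Consequently, $q_k/3\le\Med s_k(A)\le3q_k$.
\end{theo}

The example $A=\xi_1$ shows that the order $1/\theta$ cannot be improved in either tail. We do not
claim that the constant $3$ is optimal. The theorem will be deduced from the following comparison.
A function on $\{0,\dots,n\}$ is called convex if its second differences are non-negative.

\begin{theo}\label{convex}
Let $t>0$, and let $N(t)$ be the number of eigenvalues in $[-t,t]$ of the matrix \eqref{model}
with Cauchy weights. Let $\eta_1,\dots,\eta_n$ be independent Bernoulli variables with
$\E\eta_j=p_j(t)$. Then for every convex $\psi:\{0,\dots,n\}\to\R$,
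$$
 \E\,\psi(N(t))\le\E\,\psi(\eta_1+\dots+\eta_n).
$$
\end{theo}

Suppose that $H$ and $\Gamma$ commute, with eigenvalues $h_j$ and $\gamma_j$ in a common
eigenbasis. By Lemma~\ref{phases}, $\sum_j\eta_j$ is then distributed as the number of
eigenvalues of $\diag(h_j+\gamma_j\xi_j)$ in $[-t,t]$. So for diagonal models the inequality is
an equality.

We use the classical method of superharmonic majorants. Given a convex $\psi$, let
$\Psi(\varphi_1,\dots,\varphi_n)$ be the expectation of $\psi$ at a sum of independent Bernoulli
variables with means $\varphi_j/\pi$. This is a symmetric polynomial, affine in each variable. On
$[0,\pi]^n$ and for $j\ne l$ it satisfies
\begin{equation}\label{Psi}
 \partial_j\partial_l\Psi\ge0,\qquad
 \partial_j\Psi-\partial_l\Psi=-(\varphi_j-\varphi_l)\,\partial_j\partial_l\Psi .
\end{equation}
The first relation holds because $\pi^2\partial_j\partial_l\Psi$ is an average of second
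differences of $\psi$. The second holds because, as a function of $(\varphi_j,\varphi_l)$, $\Psi$
is a linear combination of $1$, $\varphi_j+\varphi_l$ and $\varphi_j\varphi_l$.

For $Z\in\mathcal D$ let $U(Z)$ be the value of $\Psi$ at the phases of $Z$. The key fact is that
$U$ is superharmonic along complex lines of rank one.

\begin{lem}\label{super}
The function $U$ is bounded and smooth on $\mathcal D$. For all $Z\in\mathcal D$ and
$a,b\in\C^n$, the Laplacian of $\zeta\mapsto U(Z+\zeta ab^*)$, $\zeta\in\C$, is non-positive at
$\zeta=0$.
\end{lem}

\begin{proof}
Boundedness is clear. Since $\Psi$ is a symmetric polynomial, $U$ is a polynomial in the functions
$\tr\,(\arccot S(Z))^d$, $d\le n$. These are smooth, because $\arccot$ is analytic in a
neighbourhood of $\R$.

Matrices with distinct phases are dense in $\mathcal D$, so by continuity we may assume that the
phases of $Z$ are distinct. A congruence preserves $U$ and maps $ab^*$ to a matrix of the same
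form. Hence we may also assume that $Z=\diag(e^{\ii\varphi_1},\dots,e^{\ii\varphi_n})$.

Let $\varepsilon=|\zeta|$ be small. The phases of $Z+\zeta ab^*$ are $\varphi_j+\delta_j$, where
$\delta_j=O(\varepsilon)$. We compute $\delta_j$ to second order. We have
\begin{equation}\label{pencil}
 \Im\big(e^{-\ii\varphi}(Z+\zeta ab^*)\big)=\diag\big(\sin(\varphi_l-\varphi)\big)_{l\le n}+R(\varphi),
\end{equation}
where
$$
 R_{jl}(\varphi)=\frac{1}{2\ii}\big(e^{-\ii\varphi}\zeta\,a_j\bar b_l
 -e^{\ii\varphi}\bar\zeta\,\bar a_lb_j\big).
$$
At $\varphi=\varphi_j+\delta_j$ the matrix \eqref{pencil} is singular. Its submatrix obtained by
deleting the $j$-th row and column is invertible, with inverse
$\diag\big(1/\sin(\varphi_l-\varphi_j)\big)_{l\ne j}+O(\varepsilon)$. So the Schur complement of
this submatrix vanishes, which gives
$$
 -\sin\delta_j+R_{jj}(\varphi_j+\delta_j)
 -\sum_{l\ne j}\frac{|R_{jl}(\varphi_j)|^2}{\sin(\varphi_l-\varphi_j)}=O(\varepsilon^3).
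$$
Put $c_j=e^{-\ii\varphi_j}a_j\bar b_j$. Then
$R_{jj}(\varphi_j+\delta_j)=\Im(\zeta c_j)-\delta_j\Re(\zeta c_j)+O(\varepsilon^3)$, and
consequently
\begin{equation}\label{delta}
 \delta_j=\Im(\zeta c_j)-\Im(\zeta c_j)\Re(\zeta c_j)
 +\sum_{l\ne j}\frac{|R_{jl}(\varphi_j)|^2}{\sin(\varphi_j-\varphi_l)}+O(\varepsilon^3).
\end{equation}

Let $\Av$ denote the average over the circle $|\zeta|=\varepsilon$, and put
$$
 \omega_{jl}=\omega_{lj}=\tfrac14\big(|a_jb_l|^2+|a_lb_j|^2\big).
$$
The first two terms in \eqref{delta} average to zero, and
$\Av|R_{jl}(\varphi_j)|^2=\varepsilon^2\omega_{jl}$. Thus
$$
 \Av\delta_j=\varepsilon^2\sum_{l\ne j}\frac{\omega_{jl}}{\sin(\varphi_j-\varphi_l)}+O(\varepsilon^3),
 \qquad
 \Av(\delta_j\delta_l)=\frac{\varepsilon^2}{2}\Re(c_j\bar c_l)+O(\varepsilon^3).
$$
The rank one assumption enters through the inequality
$$
 \tfrac12\Re(c_j\bar c_l)\le\tfrac12\,|a_jb_l|\,|a_lb_j|\le\omega_{jl}.
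$$
Using Taylor's formula, the identities $\partial_j^2\Psi=0$, and \eqref{Psi}, we now get
\begin{align*}
 \Av U(Z+\zeta ab^*)-U(Z)
 &=\sum_j\partial_j\Psi\,\Av\delta_j
   +\sum_{j<l}\partial_j\partial_l\Psi\,\Av(\delta_j\delta_l)+O(\varepsilon^3)\\
 &\le\varepsilon^2\sum_{j<l}\omega_{jl}
   \Big(\frac{\partial_j\Psi-\partial_l\Psi}{\sin(\varphi_j-\varphi_l)}
   +\partial_j\partial_l\Psi\Big)+O(\varepsilon^3)\\
 &=\varepsilon^2\sum_{j<l}\omega_{jl}\,\partial_j\partial_l\Psi\cdot
   \Big(1-\frac{\varphi_j-\varphi_l}{\sin(\varphi_j-\varphi_l)}\Big)+O(\varepsilon^3).
\end{align*}
Since $0<|\varphi_j-\varphi_l|<\pi$, every term of the last sum is non-positive. The left hand
side equals $\varepsilon^2/4$ times the Laplacian at $0$, up to $o(\varepsilon^2)$. The lemma
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{convex}]
For $w\in\C^m$ let $A(w)=H+\sum_iw_iv_iv_i^*$. Write $\mathbf 1=(1,\dots,1)$ and
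$\xi=(\xi_1,\dots,\xi_m)$, so that $A(\ii\mathbf 1)=W$ and $A(\xi)=A$. Since the $v_i$ span $\C^n$,
we have $A(w)\in\mathcal D$ for $w\in\C_+^m$. On $\C_+^m$ define
$$
 Z(w)=Z_t(A(w)),\qquad u(w)=U(Z(w)).
$$
The map $Z(w)$ is holomorphic, and
$$
 \frac{\partial Z}{\partial w_i}=2t\,(A(w)+t)^{-1}v_iv_i^*(A(w)+t)^{-1}
$$
has rank at most one. By the chain rule for holomorphic maps, the Laplacian of $u$ in the variable
$w_i$ equals the Laplacian of $\zeta\mapsto U(Z+\zeta\,\partial Z/\partial w_i)$ at $\zeta=0$. By
Lemma~\ref{super}, $u$ is therefore bounded and superharmonic in each variable separately.

A bounded continuous function $g$ on the closed upper half-plane which is superharmonic in $\C_+$
dominates the Poisson integral of its boundary values. In particular, $\E g(\xi_1)\le g(\ii)$.
Fix $\varepsilon>0$ and apply this to $w\mapsto u(w+\ii\varepsilon\mathbf 1)$, one variable at a
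time. We obtain
\begin{equation}\label{meanvalue}
 \E\,u(\xi+\ii\varepsilon\mathbf 1)\le u\big((1+\varepsilon)\ii\mathbf 1\big).
\end{equation}
As $\varepsilon\to0$, the right hand side tends to $U(Z_t(W))=\E\psi(\eta_1+\dots+\eta_n)$.

It remains to find the limit of the left hand side. The polynomials $\det(A(w)\pm t)$ do not
vanish at $w=\ii\mathbf 1$, so almost surely $\pm t$ are not eigenvalues of $A$. On this event
$Z_\varepsilon=Z(\xi+\ii\varepsilon\mathbf 1)$ converges to $(A-t)(A+t)^{-1}$. This limit is an
invertible Hermitian matrix with exactly $N(t)$ negative eigenvalues. By Sylvester's law of
inertia, $S(Z_\varepsilon)$ has exactly $N(t)$ negative eigenvalues for small $\varepsilon$.
Moreover $\Im Z_\varepsilon\to0$, so
$$
 S(Z_\varepsilon)^{-1}
 =(\Im Z_\varepsilon)^{1/2}(\Re Z_\varepsilon)^{-1}(\Im Z_\varepsilon)^{1/2}\to0 .
$$
Hence $N(t)$ phases of $Z_\varepsilon$ tend to $\pi$ and the others tend to $0$. Thus
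$u(\xi+\ii\varepsilon\mathbf 1)\to\psi(N(t))$ almost surely. Dominated convergence in
\eqref{meanvalue} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cauchy}]
Theorem~\ref{convex} with $\psi(x)=\pm x$ and Lemma~\ref{phases} give
$$
 nF(t)=\E N(t)=\sum_{j=1}^np_j(t)=\sum_{j=1}^nG_{z_j}(t).
$$
In particular, $q=q_k$ is positive and $\sum_jp_j(q)=k-1/2$. Let $M$ be a sum of independent
Bernoulli variables with means $p_j(q)$, so that $\E M=k-1/2$.

We have $s_k(A)>\theta q$ if and only if $N(\theta q)\le k-1$. We apply Markov's inequality, then
Theorem~\ref{convex} with $\psi(x)=\theta^{-x}$, and then the bound
$p_j(\theta q)\ge\Phi_\theta(p_j(q))$ of Lemma~\ref{phases}. This gives
\begin{align*}
 \PP\{s_k(A)>\theta q\}
 &\le\theta^{k-1}\prod_{j=1}^n\big(1-(1-\theta^{-1})\,p_j(\theta q)\big)\\
 &\le\theta^{k-1}\prod_{j=1}^n\frac1{1+(\theta-1)p_j(q)}=\frac1{\E\,\theta^{M-k+1}} .
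\end{align*}
Similarly, $s_k(A)<q/\theta$ implies $N(q/\theta)\ge k$. With $\psi(x)=\theta^x$ and
$p_j(q/\theta)\le\Phi_{1/\theta}(p_j(q))$ we get
\begin{align*}
 \PP\{s_k(A)<q/\theta\}
 &\le\theta^{-k}\prod_{j=1}^n\big(1+(\theta-1)\,p_j(q/\theta)\big)\\
 &\le\theta^{-k}\prod_{j=1}^n\frac1{1-(1-\theta^{-1})p_j(q)}=\frac1{\E\,\theta^{k-M}} .
\end{align*}
Both $M-k+1$ and $k-M$ are integer-valued with mean $1/2$. By \eqref{chord}, both expectations are
at least $(1+\theta)/2$, which proves the tail bounds. For every $\theta>3$ these bounds are less
than $1/2$, and the estimate for the median follows.
\end{proof}

We end with two consequences, which were announced in the introduction.

\begin{cor}\label{extreme}
Let $A=\sum_i\xi_iv_iv_i^*$, where the $\xi_i$ are independent standard Cauchy variables and the
$v_i$ span $\C^n$. Then
$$
 \frac1{4\tr\Gamma^{-1}}\le\Med s_1(A)\le\frac3{\tr\Gamma^{-1}}
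 \qquad\mbox{and}\qquad
 \frac{\tr\Gamma}3\le\Med s_n(A)\le4\tr\Gamma .
$$
\end{cor}

\begin{proof}
Here $z_j=\ii\gamma_j$, which gives \eqref{arctan}. For $k=1$ and $k=n$ this equation reads
$$
 \sum_j\arctan(q_1/\gamma_j)=\frac\pi4,\qquad \sum_j\arctan(\gamma_j/q_n)=\frac\pi4 .
$$
All the arguments therefore lie in $[0,1]$, where $\pi x/4\le\arctan x\le x$. So both
$q_1\tr\Gamma^{-1}$ and $(\tr\Gamma)/q_n$ belong to $[\pi/4,1]$. Now apply Theorem~\ref{cauchy}.
\end{proof}

For example, take the Laplacian of a finite connected graph with independent standard Cauchy
weights on the edges, restricted to the vectors with zero sum. Then $\Gamma$ is the ordinary
Laplacian on that subspace. By \eqref{arctan}, its spectrum determines the median of every
singular value of the weighted Laplacian within a factor $3$.

\begin{cor}\label{minami}
Let $N_I$ be the number of eigenvalues in a bounded interval $I$ of the matrix \eqref{model} with
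Cauchy weights. Then for every integer $d\ge1$,
$$
 \E\,N_I(N_I-1)\cdots(N_I-d+1)\le(\E N_I)^d,
 \qquad
 \Var N_I\le\E N_I\Big(1-\frac{\E N_I}{n}\Big).
$$
\end{cor}

\begin{proof}
Almost surely the endpoints of $I$ are not eigenvalues. After adding a multiple of the identity
to $H$, we may thus assume that $I=[-t,t]$ with $t>0$. The function $x(x-1)\cdots(x-d+1)$ is
convex on $\{0,\dots,n\}$. Its expectation at $\sum_j\eta_j$ is the sum of
$p_{j_1}(t)\cdots p_{j_d}(t)$ over all $d$-tuples of distinct indices, which is at most
$(\sum_jp_j(t))^d=(\E N_I)^d$. So the first bound follows from Theorem~\ref{convex}. The choice
$\psi(x)=x^2$ gives $\Var N_I\le\sum_jp_j(t)(1-p_j(t))$, and the second bound follows from the
Cauchy--Schwarz inequality.
\end{proof}

\end{document}
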